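# Explicit Sampler Design for Noiseless Binary Compressed Sensing: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter revisits the theorem of Sarangi and Pal on sequentially decoding a binary signal of length $N$ from any number $M\ge1$ of noiseless, filter-dependent measurements of its convolution with a known nonzero finite impulse response filter. We give a proof of a few lines. It constructs the sampler by back-substitution, in place of the original convex separation argument. We also correct an index range: when $M\ge 2$ divides $N$, the printed design program omits one inequality per row, and some of its solutions cannot distinguish two binary signals. We prove that the program remains feasible when these inequalities are restored, and that its solutions are then exactly those solutions of the printed program for which the decoder always succeeds. For $M=1$, no correction is needed.**

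***Index Terms*—Binary compressed sensing, explicit construction, measurement matrix design, sequential decoding, superincreasing sequences.**

## I. Introduction

Binary compressed sensing asks how few linear measurements are needed to recover a vector of zeros and ones efficiently. Sarangi and Pal [1] studied the case in which the vector passes through a known finite impulse response (FIR) filter before it is measured. Their main result [1, Theorem 3] states that, without noise, a sampler obtained from a linear program allows a sequential decoder to recover every binary signal from any number $M\geq1$ of measurements, whatever its sparsity.

The decoder goes back to [2], which treats uniform downsampling under a decay condition on the filter. For first-order autoregressive filters, Sarangi *et al.* [3] relate recovery to radix expansions, and note that greedy decoding applies when the radix is at least two. More recent work [4] combines semidefinite programming with successive cancellation for Gaussian matrices. The principle behind greedy decoding is much older. A subset sum is easy to invert when the weights are *superincreasing*, meaning that each exceeds the sum of the smaller ones. Merkle and Hellman [5] built their cryptosystem by choosing such weights first and then applying an invertible transformation.

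The only earlier proof of [1, Theorem 3] known to us is the original one. Most of its work lies in showing that the linear program is feasible [1, Lemma 1 and Appendix]. It reduces all rows to the first by permutation matrices, forms the convex hull of the constraint vectors, excludes the origin from this hull by analyzing a system of multipliers, and applies the strict separation theorem.

**Our contributions:** We replace these four steps by a direct construction. As in [5], we choose the weights first, making each one exceed by $1$ the sum that it must dominate. A left inverse of the filter matrix then gives the sampler. The proof uses no convexity, treats all rows alike, and does not need $M$ to divide $N$. The decoding step is the classical induction of [5] and [1, Theorem 2]. We prove it in full and claim no novelty for it.

The statement itself needs one correction. The program in [1] imposes its dominance inequality at every position of a block except the last. Read as a claim about *every* solution of that program, [1, Theorem 3] is false whenever $M\ge2$ divides $N$. We prove it with the last inequality included, and show that this excludes only samplers on which the decoder fails. Read as a claim about a *suitable* solution, the printed theorem follows unchanged for every $M$.

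**Notations:** We write $[n]=\{1,\dots,n\}$. A vector is *positive* if all its entries are strictly positive. Empty sums are zero.

## II. Exact Recovery With an Explicit Sampler

An unknown $\boldsymbol x\in\{0,1\}^N$ is observed through

$$\boldsymbol z=\mathbf A\boldsymbol x,\qquad \mathbf A=\mathbf\Phi\mathbf H. \tag{1}$$

Here $\mathbf H\in\mathbb R^{P\times N}$, with $P=N+L-1$, is the matrix of convolution with a filter $\boldsymbol h\in\mathbb R^L$. The sampler $\mathbf\Phi\in\mathbb R^{M\times P}$ has rows $\boldsymbol\phi_m^T$. As in [1], we assume $\operatorname{rank}(\mathbf H)=N$. This holds for every $\boldsymbol h\ne\mathbf 0$, since a product of nonzero polynomials is nonzero.

Put $b=\lceil N/M\rceil$ and split $[N]$ into the blocks

$$\mathcal B_m=\{k\in[N]:(m-1)b<k\le mb\},\qquad m\in[M].$$

If $M$ does not divide $N$, the final blocks may be short or empty. The decoder of [1], with its tolerance set to the noiseless value $\epsilon=0$, is as follows.

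> **Algorithm 1: Sequential block-wise decoding [1].**
>
> For each $m\in[M]$, set $r\leftarrow z_m$. Then, for $j\in\mathcal B_m$ in increasing order:
>
> 1. Set $\hat x_j\leftarrow1$ if $r/A_{m,j}\ge1$, and $\hat x_j\leftarrow0$ otherwise.
> 2. Set $r\leftarrow r-\hat x_jA_{m,j}$.

### A. Sequential Decoding Guarantee

For $j\in\mathcal B_m$, the indices that can still interfere with the decision on $x_j$ form the set

$$\mathcal R_j=\{k\in[N]: k>j\ \text{ or }\ k\notin\mathcal B_m\}.$$

The *dominance inequality* at $j$ is

$$A_{m,j}>\sum_{k\in\mathcal R_j}A_{m,k}. \tag{2}$$

**Lemma 1:** Suppose that row $m$ of $\mathbf A$ is positive and that (2) holds at the first $l$ indices of $\mathcal B_m$. Then Algorithm 1 decodes these $l$ entries correctly for every $\boldsymbol x\in\{0,1\}^N$.

*Proof:* Let $j$ be one of these indices, and assume inductively that the earlier entries of the block were decoded correctly. On reaching $j$, the residual is

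$$r=x_jA_{m,j}+\sum_{k\in\mathcal R_j}x_kA_{m,k}.$$

By positivity and (2), the sum lies in $[0,A_{m,j})$. Hence $r\ge A_{m,j}$ exactly when $x_j=1$. ∎

### B. Filter-Dependent Sampler Design Via Back-Substitution

Row $m$ of $\mathbf A$ is $\boldsymbol\phi_m^T\mathbf H$, so the design problem is the linear feasibility program

$$\text{find }\boldsymbol\phi_m\ \text{ such that }\ \boldsymbol\phi_m^T\mathbf H\text{ is positive and (2) holds for all }j\in\mathcal B_m. \tag{LPH+}$$

The program (LPH) printed in [1], where $M$ is taken to divide $N$, is the same except that it omits (2) at $j=mb$. We say that $\mathbf\Phi$ *solves* either program if its $m$th row does so for every $m\in[M]$.

**Lemma 2:** If $\operatorname{rank}(\mathbf H)=N$, then for every $M\ge1$ some $\mathbf\Phi$ solves (LPH+).

*Proof:* Start with the all-ones $M\times N$ matrix $\mathbf A$. In each row $m$, visit $j\in\mathcal B_m$ in decreasing order and reset

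$$A_{m,j}\leftarrow1+\sum_{k\in\mathcal R_j}A_{m,k}. \tag{3}$$

This keeps the row positive and makes (2) true at $j$. Later resets in the row change only smaller indices of $\mathcal B_m$, which do not occur in that inequality. Finally, since $\mathbf H$ has full column rank, we may put

$$\mathbf\Phi=\mathbf A(\mathbf H^T\mathbf H)^{-1}\mathbf H^T, \tag{4}$$

which gives $\mathbf\Phi\mathbf H=\mathbf A$. ∎

The main theorem follows at once.

**Theorem 1:** Let $\operatorname{rank}(\mathbf H)=N$ and $M\ge1$, and consider the noiseless measurements (1).

1. The program (LPH+) is feasible, and hence so is (LPH).
2. For every solution $\mathbf\Phi$ of (LPH+), Algorithm 1 recovers every $\boldsymbol x\in\{0,1\}^N$, whatever its sparsity.
3. For every solution $\mathbf\Phi$ of (LPH), Algorithm 1 recovers every entry $x_j$ whose index is not a multiple of $b$. If $M=1$, it recovers all of $\boldsymbol x$.

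*Proof:* Part 1 is Lemma 2. Part 2 is Lemma 1 applied to each whole block. For part 3, apply Lemma 1 to $\mathcal B_m\setminus\{mb\}$. If $M=1$, the omitted inequality reads $A_{1,N}>0$, so the two programs coincide. ∎

### C. Remarks on the Correction and the Sampler

The proof is now complete. The next statement shows that passing from (LPH) to (LPH+) loses nothing and cannot be avoided.

**Proposition 1:** Let $\operatorname{rank}(\mathbf H)=N$.

1. If $\mathbf\Phi$ solves (LPH) and Algorithm 1 recovers every binary signal, then $\mathbf\Phi$ solves (LPH+).
2. If $M\ge2$ divides $N$, then some solution of (LPH) gives identical measurements for two different binary signals. No decoder can recover both.

*Proof:* For part 1, fix $j\in\mathcal B_m$ and let $\boldsymbol x$ be the indicator vector of $\mathcal R_j$. It vanishes at $j$ and at all earlier indices of $\mathcal B_m$. Since decoding is correct, the algorithm reaches $j$ with $r=\sum_{k\in\mathcal R_j}A_{m,k}$ and outputs $0$. Thus $r<A_{m,j}$, which is (2).

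For part 2, repeat the construction of Lemma 2, but skip the reset at $j=mb$ in each row $m$. The resulting $\mathbf\Phi$ solves (LPH). Columns $b$ and $2b$ of $\mathbf A$ are both all ones, so the corresponding unit vectors have the same measurements. ∎

The gap in [1] is in the proof of its Theorem 2. Inequality (4) there is derived for positions $l\le b-1$ of a block, and is then also used at $l=b$.

The recursion (3) has a closed form. Let $\mathcal B_m$ have $n\ge1$ elements and last index $e$. The first reset gives $A_{m,e}=N-n+1$. Each further reset doubles the previous value, because $\mathcal R_j=\mathcal R_{j+1}\cup\{j+1\}$ within a block. Therefore

$$A_{m,j}=\begin{cases}(N-n+1)\,2^{\,e-j},& j\in\mathcal B_m,\\ 1,& j\notin\mathcal B_m.\end{cases} \tag{5}$$

By (4) and (5), no linear program has to be solved. Given $\mathbf A$, decoding takes $O(N)$ arithmetic operations, as in [1]. The weights grow exponentially with the block length, and the guarantee, like the original one, assumes exact arithmetic.

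## III. An Example

Take $N=4$, $M=2$ and $\boldsymbol h=[1]$, so that $b=2$ and $\mathbf\Phi=\mathbf A$. The constructions of Lemma 2 and Proposition 1 give, respectively,

$$\mathbf A=\begin{bmatrix}6&3&1&1\\1&1&6&3\end{bmatrix},\qquad \mathbf A'=\begin{bmatrix}4&1&1&1\\1&1&4&1\end{bmatrix}.$$

Under $\mathbf A$, the signal $[0,1,1,1]^T$ has measurements $[5,10]^T$. The comparisons $5<6$ and $5\ge3$ decode the first block, while $10\ge6$ and $4\ge3$ decode the second.

The matrix $\mathbf A'$ satisfies every constraint printed in [1], since its entries are positive and $4>1+1+1$. Yet it maps both $[0,1,0,0]^T$ and $[0,0,0,1]^T$ to $[1,1]^T$.

## IV. Conclusion

With one inequality per row restored, the noiseless recovery theorem of [1] rests on three elementary facts. Dominant weights can be decoded greedily, such weights can be chosen one at a time, and the convolution matrix of a nonzero FIR filter has a left inverse. The resulting proof covers every $M\ge1$ and every sparsity level, and it supplies the sampler in closed form.

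## References

[1] P. Sarangi and P. Pal, "Measurement matrix design for sample-efficient binary compressed sensing," *IEEE Signal Process. Lett.*, vol. 29, pp. 1307–1311, 2022.

[2] P. Sarangi and P. Pal, "No relaxation: Guaranteed recovery of finite-valued signals from undersampled measurements," in *Proc. IEEE Int. Conf. Acoust., Speech Signal Process.*, 2021, pp. 5440–5444.

[3] P. Sarangi, R. Hattori, T. Komiyama, and P. Pal, "Super-resolution with binary priors: Theory and algorithms," arXiv:2301.01724, 2023.

[4] E. Abay, B. Gulbahar, and F. Alagöz, "Binary signal recovery in undersampling: Iterative SDP with majority voting and successive interference cancellation," arXiv:2606.30100, 2026.

[5] R. C. Merkle and M. E. Hellman, "Hiding information and signatures in trapdoor knapsacks," *IEEE Trans. Inf. Theory*, vol. 24, no. 5, pp. 525–530, Sep. 1978.
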